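# A Short Proof That Fractional Extreme Points of the K-Median Relaxation Have at Least Four Fractional Medians

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The $k$-median problem is a basic model of discrete location, and many methods for solving it start from its strong linear programming relaxation. It is therefore natural to ask what the smallest fractional extreme points of this relaxation look like.

Let $I=\{1,\dots,n\}$, let $k$ be an integer with $1\le k\le n$, and let $c_{ij}$ be the cost of serving point $i$ from point $j$. We must choose $k$ medians and assign every point to one of them at least total cost. The variable $y_j$ records whether $j$ is a median, and $x_{ij}$ records whether $i$ is assigned to $j$.

**Integer Program Formulation:**

$$\min \sum_{i\in I}\sum_{j\in I}c_{ij}x_{ij} \tag{1}$$

subject to

$$\sum_{j\in I}x_{ij}=1 \qquad i\in I \tag{2}$$

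$$\sum_{j\in I}y_j=k \tag{3}$$

$$0\le x_{ij}\le y_j\le 1 \qquad i,j\in I \tag{4}$$

$$x_{ij},\,y_j \text{ integral} \qquad i,j\in I. \tag{5}$$

Dropping (5) gives the strong relaxation. Ahn, Cooper, Cornuéjols and Frieze [3] analyzed it probabilistically. For polyhedral studies of the problem, see Avella and Sassano [4], Baïou and Barahona [5], and de Vries, Posner and Vohra [7].

Ahn [2, Theorem 5] showed that at least four of the $y_j$ are fractional at every fractional extreme point of the relaxation. His proof is the only earlier one known to us. It begins with a lemma on the rows of $x$. Three cases then show that the fractional $y_j$ cannot sum to 1, and three further cases exclude three fractional values summing to 2.

This paper proves the theorem for all $n$ and $k$ with a single perturbation, using none of those results. We show that the fractional $y_j$ split into two nonempty groups, each with an integer sum. Each group must have at least two members, so there are at least four in all.

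## II. Polyhedral Analysis

Let $P_n$ denote the set of solutions to (2)–(4). A point $(x,y)\in P_n$ is *fractional* if some coordinate of $x$ or $y$ is not an integer. Write

$$J_1=\{j\in I: 0<y_j<1\},\qquad y(S)=\sum_{j\in S}y_j .$$

By (3), $y(J_1)$ is an integer. Call an entry $x_{ij}$ *slack* if $0<x_{ij}<y_j$.

**Lemma 1:**
*At every fractional extreme point $(x,y)$ of $P_n$, some proper subset $S$ of $J_1$ has $y(S)=1$.*

**Proof:**
If $y$ were integral, the points of $P_n$ with this $y$ would form a product of unit simplices, one for each row of $x$. As an extreme point of that product, $(x,y)$ would be integral. Hence $J_1$ is nonempty. Since $y(J_1)$ is an integer, $J_1$ contains two distinct indices $a$ and $b$.

For real $t$, obtain $(x^t,y^t)$ from $(x,y)$ in two steps. All conditions refer to the original point.

(i) Add $t$ to $y_a$ and to every $x_{ia}$ equal to $y_a$. Subtract $t$ from $y_b$ and from every $x_{ib}$ equal to $y_b$.

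(ii) In each row that has a slack entry, adjust the first such entry to bring the row sum back to 1.

These steps preserve (3). They also keep every tight inequality of (4) tight: zero entries of $x$ and integral entries of $y$ do not move, and an entry $x_{ij}=y_j$ moves with $y_j$. So for small $t>0$, both $(x^t,y^t)$ and $(x^{-t},y^{-t})$ satisfy (3) and (4). The two points are distinct and their midpoint is the extreme point $(x,y)$. One of them must therefore violate (2), say in row $i$.

By (ii), row $i$ has no slack entry. Thus $x_{ij}=y_j$ throughout $S=\{j: x_{ij}>0\}$, and (2) gives $y(S)=1$. Since step (i) changed the sum of this row, $S$ contains exactly one of $a,b$. The $y_j$ with $j\in S$ are positive, sum to 1 and include a fractional value, so they are all fractional. Hence $S\subseteq J_1$, and $S$ omits $a$ or $b$. $\square$

The main theorem now follows.

**Theorem 2:**
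*At every fractional extreme point $(x,y)$ of $P_n$,*

$$2\le y(J_1)\le |J_1|-2 .$$

*In particular, $|J_1|\ge 4$.*

**Proof:**
Take $S$ from Lemma 1. Each of the sets $T=S$ and $T=J_1\setminus S$ is nonempty, so $0<y(T)<|T|$. For both sets $y(T)$ is an integer, so

$$1\le y(T)\le |T|-1 .$$

Add these inequalities over the two sets. $\square$

The bound $|J_1|\ge4$ is Theorem 5 of [2] and contains Proposition 4 there. The bound $y(J_1)\ge2$ is Theorem 3 of [2]. Those statements leave the word "fractional" implicit; it is needed because $J_1$ is empty at an integral point.

The ingredients of Lemma 1 have precedents. Shifting weight between two fractional $y_j$ is a standard device, and Ahn [2] uses it throughout his cases. The idea that only rows without slack entries constrain $y$ underlies the rank characterization of fractional extreme points for simple plant location, due to Cornuéjols, Fisher and Nemhauser [6]. Aardal, van den Berg, Gijswijt and Li [1, Lemma 7] combine the integrality of $\sum_j y_j$ with a rank count in a capacitated problem with one client.

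The simplification here is to apply one perturbation to an arbitrary fractional extreme point and read off a partition of $J_1$ from the row that blocks it. This requires no rank computation, no bound on the number of slack entries, and no enumeration of row patterns.

Table 1 illustrates the perturbation on the three fractional values used in the examples of [2]. No subset of these values sums to 1, so no row blocks the move and the point is not extreme.

**Table 1:** The point $(x^t,y^t)$ for $n=4$, $k=3$, $a=1$, $b=2$. Slack entries are starred.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $y_j$ | $7/12+t$ | $8/12-t$ | $9/12$ | $1$ |
| $x_{1j}$ | $7/12+t$ | $0$ | $0$ | $(5/12-t)^*$ |
| $x_{2j}$ | $(4/12+t)^*$ | $8/12-t$ | $0$ | $0$ |
| $x_{3j}$ | $0$ | $(3/12)^*$ | $9/12$ | $0$ |
| $x_{4j}$ | $0$ | $0$ | $0$ | $1$ |

For completeness, we check that Theorem 2 is sharp. The example extends the familiar triangle example for simple plant location, which is recalled in [2].

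**Proposition 3:**
*For $2\le k\le n-2$, the polytope $P_n$ has an extreme point with $|J_1|=4$ and $y(J_1)=2$.*

**Proof:**
Set $y_j=1/2$ for $j\le4$, $y_j=1$ for $5\le j\le k+2$, and $y_j=0$ otherwise. Give rows 1, 2 and 3 of $x$ the supports $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, and give all remaining rows the support $\{1,4\}$. Let every nonzero entry of $x$ be $1/2$. This point lies in $P_n$.

Its tight constraints fix $y_j$ for $j\ge5$, determine $x$ from $y$, and imply

$$y_1+y_2=y_2+y_3=y_1+y_3=y_1+y_4=1 .$$

These equations have a unique solution, so the point is extreme. $\square$

The last statement includes the integrality results of [2, Theorem 2 and Corollary 6].

**Corollary 4:**
*All extreme points of $P_n$ are integral if and only if $k\in\{1,n-1,n\}$. In particular, the relaxation has an integral optimal solution whenever $k=1$ or $n\le3$.*

**Proof:**
At a fractional extreme point, Theorem 2 gives

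$$k\ge y(J_1)\ge2,\qquad n-k=\sum_{j\in I}(1-y_j)\ge |J_1|-y(J_1)\ge2 .$$

Conversely, Proposition 3 supplies a fractional extreme point whenever $2\le k\le n-2$. $\square$
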